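# On the Continuity of the Basic Multifunction in Linear Fractional Vector Optimization: A Sharp Lower Bound and a Parity Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoa, Phuong and Yen (2005) gave an example in which the basic multifunction of a linear fractional vector optimization problem is not upper semicontinuous. We prove that, whenever the efficient frontier has more than one point, this multifunction cannot be both upper and lower semicontinuous on the set of positive weights. If it has a continuous selection on that set, then such a frontier has even dimension $r\geqslant 2$, and the recession cone of the feasible set has dimension at least $r+1$. The bound is attained for every even $r\geqslant2$. We also show that, in every problem, almost all of each odd-dimensional piece of the frontier is produced by a null set of weights. For generic criteria on a polyhedron without lines, every nonempty open part of an even-dimensional piece is reached by a set of weights of positive measure.

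## 1. Introduction

In a *linear fractional vector optimization problem* (LFVO problem), $m$ ratios of affine functions are minimized over a polyhedral convex set $D$. Starting from the optimality conditions of Malivert [11], Yen and Phuong [14] attached a monotone affine variational inequality to each vector $\lambda$ of weights. Its solution map $F$ is the *basic multifunction*. The efficient solutions are exactly the points of the sets $F(\lambda)$ with $\lambda>0$.

Continuity properties of $F$ carry topological information from the weights to the solution sets. When $D$ is bounded, $F$ is upper semicontinuous, and the solution sets are connected [14]. Hoa, Phuong and Yen [7] studied unbounded sets $D$. They estimated the number of components of the domain of $F$ when the recession cone $0^+D$ is a ray. They also found a bicriteria problem in which $F$ is not upper semicontinuous. Upper semicontinuity does survive at the weights where $F(\lambda)$ is nonempty and bounded; see [6, Sec. 4] for a recent use of this fact. Lower semicontinuity would serve equally well in connectedness arguments (see [6, Sec. 1]), and it would give a solution depending continuously on the weights.

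We ask how much continuity is possible for $F$. Let $Y$ be the efficient frontier, and suppose that it has more than one point. We prove the following facts about positive weights.

1. $F$ is never both upper and lower semicontinuous on the whole set of these weights (Corollary 4.1).
2. $F$ has a continuous selection if and only if each weight yields exactly one outcome. Otherwise, the normalized weights with no outcome or with several outcomes form a set of dimension at least $m-2$ (Theorem 3.1).
3. If a continuous selection exists, then $\dim Y$ is even, $2\leqslant\dim Y<m$, and
$$\dim 0^+D\geqslant \dim Y+1 .$$
There is no other restriction on the three numbers $m$, $\dim Y$ and $\dim 0^+D$ (Theorem 4.1).
4. Randomly chosen weights miss almost all of every odd-dimensional piece of $Y$. If $D$ contains no line and the criteria are generic, they reach every nonempty open part of every even-dimensional piece with positive probability (Theorem 5.1).

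These results rest on one identity: at almost every weight in the domain of $F$, the derivative of the outcome with respect to the weights is skew-symmetric up to a positive scaling of its rows. In particular, a small change in the weight of one criterion does not change the value of that criterion.

Several earlier works are related. Continuity of the solution maps of affine variational inequalities under perturbations of their data is treated in [10], and continuous selections for parametric variational inequalities are studied by Han and Pang [4]. Our perturbations are special, since each weight multiplies a skew-symmetric form of rank at most two. The structure of the frontier for $m=2$ was described by Choo and Atkins [3]. Hieu [5] used Pfaffians to count solution components of skew-symmetric vector variational inequalities.

The closest precedent for the parity statements lies in game theory. A unique optimal strategy of a symmetric zero-sum game has a support of odd size; see Kaplansky [8, 9] and Brandl [2, Lemma 2]. From that theory we borrow strict complementarity [13], the evenness of the rank of a skew-symmetric matrix, and the cyclic games underlying Example 4.1. To our knowledge, statements 1–4 are new.

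Sec. 2 contains preliminaries. Sec. 3 studies the weights near which $F$ varies regularly. The lower bound and the examples attaining it are in Sec. 4. Sec. 5 deals with random weights, and Sec. 6 contains some final remarks.

A multifunction $F$ is *upper semicontinuous* (usc) at $\lambda$ if every open set containing $F(\lambda)$ contains $F(\mu)$ for all $\mu$ near $\lambda$. It is *lower semicontinuous* (lsc) at $\lambda$ if every open set meeting $F(\lambda)$ meets $F(\mu)$ for all $\mu$ near $\lambda$. We write $e^i$ for the $i$-th unit vector, $\partial_i$ for $\partial/\partial\lambda_i$, and $\operatorname{ri}$ for the relative interior.

Dimensions are those of semialgebraic sets, and we use their standard properties [1]. Taking the closure preserves dimension, and semialgebraic maps do not increase it. For an analytic semialgebraic map between manifolds, the dimension of the image is the maximal rank of the derivative, and the set of critical values has smaller dimension than the target. A closed semialgebraic subset of codimension at least two does not disconnect a connected open set.

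## 2. Preliminaries

Let $m\geqslant2$ and let $D\subset\mathbb R^n$ be a nonempty polyhedral convex set. We study the problem

$$\text{(P)}\qquad \text{Minimize } f(x)=\Big(\frac{p_1(x)}{q_1(x)},\dots,\frac{p_m(x)}{q_m(x)}\Big)\ \text{ subject to } x\in D,$$

where $p_i,q_i$ are affine and $q_i$ has no zero in $D$. Changing the signs of both $p_i$ and $q_i$ if necessary, we assume that $q_i>0$ on $D$. An affine function bounded below on $D$ attains its infimum, so there is $c>0$ with

$$q_i(x)\geqslant c\qquad(x\in D,\ i=1,\dots,m).\tag{2.1}$$

A point $x\in D$ is *efficient* if no $y\in D$ satisfies $f(y)\leqslant f(x)$ and $f(y)\ne f(x)$. The vector $f(x)$ is the *outcome* of $x$. The outcomes of the efficient points form the *efficient frontier* $Y$.

We identify a point $x\in\mathbb R^n$ with $(x,1)\in\mathbb R^{n+1}$ and a direction $v\in0^+D$ with $(v,0)$. The last coordinate is denoted by $\xi$. The functions $p_i,q_i$ become linear forms on $\mathbb R^{n+1}$. For a nonempty face $G$ of $D$, let $K_G$ be the closed cone generated by $G$, and let $V_G$ be its linear span. Put $K=K_D$. The cones $K_G$ are exactly the faces of the polyhedral cone $K$ that are not contained in $\{\xi=0\}$.

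Define the skew-symmetric bilinear forms

$$\omega_i(y,z)=p_i(y)q_i(z)-p_i(z)q_i(y),\qquad \omega_\lambda=\sum_{i=1}^m\lambda_i\omega_i .$$

We will often use the relation

$$p_i(z)=\tau q_i(z)\quad\Longrightarrow\quad\omega_i(y,z)=q_i(z)\,(p_i-\tau q_i)(y).\tag{2.2}$$

In particular, for $x,y\in D$ one has $\omega_i(y,x)=0$ if and only if $f_i(y)=f_i(x)$.

Let $\Lambda$ be the standard simplex in $\mathbb R^m$, and let $\Gamma=\{\lambda\in\mathbb R^m:\lambda_i>0\text{ for all }i\}$.

**Definition 2.1** (see [7]). *The basic multifunction of* (P) *is given by*
$$F(\lambda)=\{x\in D:\ \omega_\lambda(y,x)\geqslant0\ \text{ for all }y\in D\}.$$

The values of $F$ are closed and convex, and "$y\in D$" may be replaced by "$y\in K$". Since $F(s\lambda)=F(\lambda)$ for $s>0$, we pass freely between $\operatorname{ri}\Lambda$ and $\Gamma$.

**Theorem 2.1** (see [11] and [7, Theorem 2.1]). *The set of efficient points of* (P) *is* $\bigcup_{\lambda\in\operatorname{ri}\Lambda}F(\lambda)$.

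**Theorem 2.2** (Tucker [13]). *For every real skew-symmetric matrix $A$ there is a vector $u\geqslant0$ such that $Au\geqslant0$ and all coordinates of $u+Au$ are positive.*

For a face $G$ and $\lambda\in\mathbb R^m$, put
$$N_G(\lambda)=\{z\in V_G:\ \omega_\lambda(y,z)=0\ \text{ for all }y\in V_G\}.$$
Fix generators $g^1,\dots,g^\nu$ of $K$. We call $z$ a *strict solution for* $(\lambda,G)$ if $z\in N_G(\lambda)$ and

$$z\in\operatorname{ri}K_G,\qquad \omega_\lambda(g^k,z)>0\ \text{ whenever }g^k\notin K_G.\tag{2.3}$$

Note that (2.3) is an open condition on $(\lambda,z)\in\Gamma\times V_G$.

**Lemma 2.1.** *Let $\lambda\in\Gamma$. If $F(\lambda)\neq\emptyset$, then $(\lambda,G)$ has a strict solution for some face $G$. Conversely, if $z$ is a strict solution for $(\lambda,G)$, then:*

(i) *$z/\xi(z)\in F(\lambda)$, and $G$ is the smallest face of $D$ containing $F(\lambda)$;*

(ii) *the linear span of $F(\lambda)$ is $N_G(\lambda)$;*

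(iii) *the strict solutions lying in $F(\lambda)$ are dense in $F(\lambda)$.*

*Proof.* Apply Theorem 2.2 to $A=(\omega_\lambda(g^k,g^l))_{k,l}$. Take $x\in F(\lambda)$ and put $z=x+\sum_lu_lg^l$. The form $\omega_\lambda(\cdot,z)$ is nonnegative on $K$. Its zeros in $K$ form a face containing $z$. Since $\xi(z)>0$, this face is some $K_G$, and it contains $x$ and all the terms $u_lg^l$. If $g^k\in K_G$, then $(Au)_k=0$, so $u_k>0$. Hence $z\in\operatorname{ri}K_G$, and $z$ is a strict solution.

Now let $z$ be any strict solution for $(\lambda,G)$. We may scale it so that $\xi(z)=1$. Then $z\in F(\lambda)\cap\operatorname{ri}G$. For $x\in F(\lambda)$, both $\omega_\lambda(x,z)$ and $\omega_\lambda(z,x)$ are nonnegative, so both vanish. The first equality gives $x\in G$, which proves (i). The second shows that $\omega_\lambda(\cdot,x)$, which is nonnegative on $K_G$, vanishes at a relative interior point. Thus $x\in N_G(\lambda)$. All points of $N_G(\lambda)$ near $z$ are strict solutions, so (ii) follows. All points of the segment $(x,z]$ are strict solutions, which gives (iii). ∎

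When $F(\lambda)\ne\emptyset$, we denote this face by $G(\lambda)$ and write $N(\lambda)=N_{G(\lambda)}(\lambda)$.

## 3. Stable Weights of the Basic Multifunction

**Definition 3.1.** *A weight $\lambda\in\Gamma$ is stable if $F(\lambda)\ne\emptyset$ and, for $G=G(\lambda)$,*
$$\dim N_G(\lambda)=\min_{\mu\in\mathbb R^m}\dim N_G(\mu).$$

Let $U$ be the set of stable weights, and put $U_G=\{\lambda\in U:G(\lambda)=G\}$. For each $G$, the weights at which the minimum is not attained form a proper algebraic cone. Therefore *almost every $\lambda\in\operatorname{ri}\Lambda$ with $F(\lambda)\neq\emptyset$ is stable.*

Put
$$Z=\{\lambda\in\operatorname{ri}\Lambda:\ f(F(\lambda))\text{ is empty or has more than one point}\}.$$

**Theorem 3.1.** (i) *For an open set $O\subset\Gamma$, the following properties are equivalent:*

(a) *$f(F(\lambda))$ is a singleton for every $\lambda\in O$;*

(b) *$O\subset U$;*

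(c) *$F$ has nonempty values and is lsc on $O$;*

(d) *$F$ has a continuous selection on $O$.*

(ii) *Either $Z=\emptyset$, or $\dim Z\geqslant m-2$.*

The bound in (ii) is attained by $f(x)=x$ on the standard simplex of $\mathbb R^m$. The proof of the theorem needs three lemmas. The first contains the identity mentioned in Sec. 1.

**Lemma 3.1.** *Each set $U_G$ is open, and $F$ is lsc on $U$. For $\lambda\in U$, the set $f(F(\lambda))$ consists of one point $\varphi(\lambda)$. The map $\varphi$ is analytic, and*

$$q_i(x)^2\,\partial_j\varphi_i(\lambda)=-\,q_j(x)^2\,\partial_i\varphi_j(\lambda)\tag{3.1}$$

*for all $i,j$ and all $x\in F(\lambda)$. In particular, the rank of $\varphi'(\lambda)$ is even and at most $m-1$.*

*Proof.* Let $\lambda^0\in U_G$. The dimension of $N_G(\lambda)$ is constant near $\lambda^0$. So, by orthogonal projection, every $z^0\in N_G(\lambda^0)$ extends to a local analytic map $z(\lambda)\in N_G(\lambda)$. If $z^0$ is a strict solution, then so is $z(\lambda)$ for $\lambda$ near $\lambda^0$. By Lemma 2.1, $U_G$ is open and $F$ is lsc at $\lambda^0$.

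For any of these maps $z(\lambda)$, differentiation of $\omega_\lambda(y,z(\lambda))=0$ gives

$$\omega_i(y,z)+\omega_\lambda(y,\partial_iz)=0\qquad(y\in V_G).\tag{3.2}$$

Taking $y\in N_G(\lambda^0)$, we see that every $\omega_i$ vanishes on $N_G(\lambda^0)\times N_G(\lambda^0)$. Hence $f$ is constant on $F(\lambda^0)$, and $\varphi$ is well defined. By Lemma 2.1(ii), the form $p_i-\varphi_i(\lambda)q_i$ vanishes on $N(\lambda)$.

Now take $z^0=x\in F(\lambda^0)$. Near $\lambda^0$ we have $\varphi_i=p_i(z)/q_i(z)$, so $\varphi$ is analytic. By (3.2) with $y=\partial_jz$,
$$q_i(z)^2\,\partial_j\varphi_i=\omega_i(\partial_jz,z)=-\omega_\lambda(\partial_jz,\partial_iz).$$
The last expression changes sign when $i$ and $j$ are interchanged. This proves (3.1), and with it the evenness of the rank. Finally, $\varphi'(\lambda)\lambda=0$ because $\varphi$ is homogeneous of degree zero. ∎

*Example 3.1.* For $m=2$, the lemma says that $\varphi$ is locally constant. This can be seen in the example of [7, Sec. 4], where
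$$f(x)=\Big(\frac{x_1+1}{2x_1+x_2},\ \frac{-x_1-2}{x_1+x_2}\Big).$$
For $\frac12<\lambda_1<\frac23$, the solution runs through the half-line $\{x_1>0,\ x_2=2\}$, on which $f\equiv(\frac12,-1)$. The whole arc $f([1,+\infty)\times\{0\})$ of the frontier comes from the single weight $(\frac12,\frac12)$.

The next two lemmas describe what happens when only one weight varies.

**Lemma 3.2.** *Suppose that $\lambda\in\Gamma$, $F(\lambda)\ne\emptyset$, and $f_i$ is constant on $F(\lambda)$. Put $G=G(\lambda)$. Then there is a linear map $L:N(\lambda)\to V_G$ such that*

$$q_i(Lz)=0,\qquad z+sLz\in N_G(\lambda+se^i)\qquad(z\in N(\lambda),\ s\in\mathbb R).\tag{3.3}$$

*For small $|s|$, the set $F(\lambda+se^i)$ is nonempty, $G(\lambda+se^i)=G$, and $\dim N(\lambda+se^i)=\dim N(\lambda)$.*

*Proof.* Let $\tau$ be the value of $f_i$ on $F(\lambda)$, and put $\psi=p_i-\tau q_i$. By Lemma 2.1(ii), $\psi$ vanishes on the kernel $N(\lambda)$ of $\omega_\lambda|_{V_G}$. Hence there is $w\in V_G$ with $\psi=\omega_\lambda(\cdot,w)$ on $V_G$. In particular, $\psi(w)=0$. Define
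$$Lz=q_i(w)z-q_i(z)w,\qquad z_s=z+sLz.$$
Then $\psi(z_s)=0$ and $q_i(z_s)=q_i(z)$. For $y\in V_G$, using (2.2), we get
$$\omega_\lambda(y,z_s)=-s\,q_i(z)\psi(y),\qquad\omega_i(y,z_s)=q_i(z)\psi(y).$$
This proves (3.3).

Let $|s|$ be small. If $z$ is a strict solution for $(\lambda,G)$, then $z_s$ is one for $(\lambda+se^i,G)$. The map $z\mapsto z_s$ is injective, so the dimension of the kernel does not decrease. It cannot increase under a small perturbation. ∎

**Lemma 3.3.** *If $\alpha,\beta>0$ and both $\lambda^-=\lambda-\alpha e^i$ and $\lambda^+=\lambda+\beta e^i$ belong to $U_G$, then $\lambda\in U_G$.*

*Proof.* Choose strict solutions $x^\pm\in D$ for $(\lambda^\pm,G)$. Both $\omega_{\lambda^-}(x^+,x^-)$ and $\omega_{\lambda^+}(x^+,x^-)$ vanish, so $\omega_i(x^+,x^-)=0$. Put $\tau=f_i(x^-)=f_i(x^+)$ and $\psi=p_i-\tau q_i$. By (2.2),
$$\omega_\lambda(\cdot,x^-)=\omega_{\lambda^-}(\cdot,x^-)+\alpha q_i(x^-)\psi,\qquad
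\omega_\lambda(\cdot,x^+)=\omega_{\lambda^+}(\cdot,x^+)-\beta q_i(x^+)\psi .$$
Therefore
$$\frac{x^-}{\alpha q_i(x^-)}+\frac{x^+}{\beta q_i(x^+)}$$
is a strict solution for $(\lambda,G)$. For $x\in F(\lambda)\subset N_G(\lambda)$ we obtain
$$0=\omega_\lambda(x,x^-)=\alpha q_i(x^-)\psi(x).$$
So $f_i$ is constant on $F(\lambda)$. By Lemma 3.2, $\dim N_G(\lambda+se^i)$ is constant for small $|s|$. This dimension is minimal at $s=\beta$, and hence at all but finitely many $s$. Thus it is minimal at $s=0$. ∎

*Proof of Theorem 3.1.* (a)⇒(b). Consider an open box in $O$ with edges parallel to the axes. By Lemma 3.2, the pair $(G(\lambda),\dim N(\lambda))$ is locally constant along each segment in the box parallel to an axis. So it is constant on the box. A box is not contained in a proper algebraic set, hence all its points are stable.

(b)⇒(c) is part of Lemma 3.1.

(c)⇒(d) follows from Michael's theorem [12]: an lsc multifunction from a metric space to $\mathbb R^n$ with nonempty closed convex values has a continuous selection.

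(d)⇒(a). Let $x(\cdot)$ be a continuous selection. Take $y\in F(\lambda)$ and put $x_s=x(\lambda+se^i)$. We have
$$\omega_\lambda(y,x_s)\leqslant0,\qquad \omega_\lambda(y,x_s)+s\,\omega_i(y,x_s)\geqslant0 .$$
Thus $s\,\omega_i(y,x_s)\geqslant0$. Dividing by $s$ and letting $s\to0$ from both sides gives $\omega_i(y,x(\lambda))=0$. Hence $f(y)=f(x(\lambda))$.

To prove (ii), suppose that $\dim Z<m-2$. The closure $Z'$ in $\Gamma$ of the cone over $Z$ has codimension at least two, so $\Gamma\setminus Z'$ is open and connected. By (i), it is covered by the disjoint open sets $U_G$. It therefore lies in one of them.

Let $\lambda\in\Gamma$. For almost every small $h\in\Gamma$, all the $2^m$ points $(\lambda_1\pm h_1,\dots,\lambda_m\pm h_m)$ lie in $\Gamma\setminus Z'$. Applying Lemma 3.3 to one coordinate after another, we get $\lambda\in U_G$. Hence $Z=\emptyset$. ∎

## 4. A Lower Bound for the Dimension of the Recession Cone

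We can now state our main result.

**Theorem 4.1.** *Suppose that $Y$ has more than one point and that $F$ has a continuous selection on $\operatorname{ri}\Lambda$ (equivalently, $Z=\emptyset$). Put $r=\dim Y$. Then:*

(i) *$r$ is even and $2\leqslant r\leqslant m-1$;*

(ii) *$\dim0^+D\geqslant r+1$;*

(iii) *$F$ fails to be usc at some point of $\operatorname{ri}\Lambda$.*

*Conversely, for every even $r\geqslant2$ and all integers $m,d\geqslant r+1$, there is a problem with $m$ criteria for which $Z=\emptyset$, $\dim Y=r$ and $\dim0^+D=d$.*

**Corollary 4.1.** *If $F$ is both usc and lsc at every point of $\operatorname{ri}\Lambda$, then $Y$ has at most one point.*

*Proof.* The set $\{\lambda\in\operatorname{ri}\Lambda:F(\lambda)\neq\emptyset\}$ is open and closed in $\operatorname{ri}\Lambda$. If it is empty, then $Y=\emptyset$. Otherwise $Z=\emptyset$ by Theorem 3.1, and Theorem 4.1(iii) applies. ∎

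Theorems 3.1 and 4.1 also give the following.

**Corollary 4.2.** *Suppose that $Y$ has more than one point. If $\dim Y$ is odd, or if $\dim0^+D\leqslant\max\{2,\dim Y\}$, then $F$ has no continuous selection on $\operatorname{ri}\Lambda$, and $\dim Z\geqslant m-2$.*

The condition on $0^+D$ holds for bounded feasible sets and for those whose recession cone is a ray, as in [7, Theorem 3.1(i)].

We begin the proof of Theorem 4.1 with the construction showing that it is sharp.

*Example 4.1.* Let
$$D=\{x\in\mathbb R^m:\ x_i\geqslant1\text{ for all }i\},\qquad f_i(x)=\frac{x_i}{x_{i+1}},$$
with indices taken modulo $m$. Then
$$\omega_\lambda(y,x)=\sum_{i=1}^m y_i\,(\lambda_ix_{i+1}-\lambda_{i-1}x_{i-1}).$$
If $x\in F(\lambda)$, all the coefficients of the $y_i$ are nonnegative, because $0^+D=\mathbb R^m_+$. Since $\omega_\lambda(x,x)=0$, they are all zero. Consequently,

$$F(\lambda)=\{x\in D:\ \lambda_1x_1x_2=\lambda_2x_2x_3=\dots=\lambda_mx_mx_1\}.\tag{4.1}$$

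Every $x\in D$ satisfies these equations for some $\lambda\in\Gamma$. So $Y=\{t\in\Gamma:t_1\cdots t_m=1\}$, which gives $\dim Y=m-1$. Also $\dim0^+D=m$.

If $m$ is odd, the products $x_ix_{i+1}$ determine a positive vector $x$ uniquely. Hence $F(\lambda)$ is the part in $D$ of the ray generated by the vector with coordinates
$$x_i=\lambda_{i+1}\lambda_{i+3}\cdots\lambda_{i+m-2}.$$
This set is nonempty and $f$ is constant on it. Thus $Z=\emptyset$.

If $m$ is even, (4.1) shows that $F(\lambda)=\emptyset$ unless $\lambda_1\lambda_3\cdots\lambda_{m-1}=\lambda_2\lambda_4\cdots\lambda_m$.

For the rest of this section, assume the hypotheses of Theorem 4.1. By Theorem 3.1 and the connectedness of $\Gamma$, we have $\Gamma=U_G$ for a single face $G$. The map $\varphi$ is analytic and nonconstant on $\Gamma$, and $Y=\varphi(\Gamma)$.

Let $J\ne\emptyset$ be the set of indices $i$ for which $\varphi_i$ is not constant. By (3.1), $\varphi$ does not depend on $\lambda_j$ for $j\notin J$. Join $i,j\in J$ by an edge if $\partial_j\varphi_i\not\equiv0$. This relation is symmetric by (3.1). We call the components of the resulting graph *blocks*. If $i$ belongs to a block $B$, then $\varphi_i$ depends only on $\lambda_B=(\lambda_j)_{j\in B}$.

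**Claim 1.** *If $i,j$ belong to a block $B$, then $q_j/q_i$ is constant on each $F(\lambda)$. Its value $\rho_{ij}(\lambda)$ is a positive analytic function on $\Gamma$ which is homogeneous of degree zero and depends only on $\lambda_B$.*

*Proof.* By multiplying ratios along a path, we may assume that $i$ and $j$ are adjacent. On the dense open set where $\partial_i\varphi_j\ne0$, (3.1) gives
$$\Big(\frac{q_j(x)}{q_i(x)}\Big)^2=-\frac{\partial_j\varphi_i(\lambda)}{\partial_i\varphi_j(\lambda)}\qquad(x\in F(\lambda)).$$
Since $F$ is lsc, $q_j/q_i$ is constant on $F(\lambda)$ for every $\lambda\in\Gamma$. Locally its value is $q_j(z(\lambda))/q_i(z(\lambda))$, where $z(\lambda)$ is an analytic strict solution as in the proof of Lemma 3.1. So $\rho_{ij}$ is analytic. For $k\notin B$, the displayed formula shows that $\partial_k\rho_{ij}$ vanishes on a dense set, hence everywhere. Positivity and homogeneity are clear. ∎

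Put $\Pi z=(p_j(z),q_j(z))_{j\in J}\in(\mathbb R^2)^J$. Let $\Pi_Bz$ be obtained from $\Pi z$ by replacing the pairs outside $B$ with zeros, so that $\Pi=\sum_B\Pi_B$. For $i\in B$, let $y^i(\lambda)\in(\mathbb R^2)^J$ have $j$-th pair
$$\big(\rho_{ij}(\lambda)\varphi_j(\lambda),\ \rho_{ij}(\lambda)\big)\ \text{ if }j\in B,\qquad(0,0)\ \text{ if }j\notin B.$$
This vector depends only on $\lambda_B$. By Claim 1 and Lemma 2.1(ii),

$$\Pi_Bz=q_i(z)\,y^i(\lambda)\qquad(z\in N(\lambda)).\tag{4.2}$$

Take $x\in F(\lambda)$ and apply (4.2) at the weight $\lambda+se^i$ to the vector $x+sLx$ from (3.3). Since $q_i(x+sLx)=q_i(x)$, the map $y^i$ is affine in $\lambda_i$. That is,

$$y^i(\lambda+se^i)=y^i(\lambda)+s\,u^i(\lambda)\qquad(s>-\lambda_i),\tag{4.3}$$

where $u^i=\partial_iy^i$.

**Claim 2.** *There is a dense open set $O\subset\Gamma$ such that, for every $\lambda\in O$, every block $B$ and every $k\in B$, the vector $y^k(\lambda)$ is a positive linear combination of the vectors $u^i(\lambda)$, $i\in B$.*

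*Proof.* For $i,k\in B$ we have $y^i=\rho_{ik}y^k$. Differentiating and using Euler's identity $\sum_{i\in B}\lambda_i\partial_iy^k=0$, we obtain

$$\sum_{i\in B}\frac{\lambda_i}{\rho_{ik}}\,u^i=\kappa_B\,y^k,\qquad\kappa_B:=\sum_{i\in B}\lambda_i\,\partial_i\log\rho_{ik}.\tag{4.4}$$

The function $\kappa_B$ does not depend on $k$. Indeed, $\rho_{ik}/\rho_{il}=\rho_{lk}$, and Euler's identity applies to $\log\rho_{lk}$.

By (4.3), $\rho_{ik}$ is affine in $\lambda_i$. It is positive for all $\lambda_i>0$, so $\partial_i\rho_{ik}\geqslant0$. Hence $\kappa_B\geqslant0$.

Suppose that $\kappa_B\equiv0$. Then $\partial_i\rho_{ik}\equiv0$ for all $i,k\in B$. Since $\rho_{ik}\varphi_k$ is affine in $\lambda_i$ by (4.3), so is $\varphi_k$. Thus $\varphi_k$ is affine in each variable separately, and hence is a polynomial. Being homogeneous of degree zero, it is constant. This contradicts $k\in J$.

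So each analytic function $\kappa_B$ is positive on a dense open set. We take for $O$ the intersection of these sets and use (4.4). ∎

The next claim says that a dense part of the frontier is reproduced at infinity.

**Claim 3.** *For every $t\in\varphi(O)$ there is $v\in0^+D$ such that $p_j(v)=t_jq_j(v)$ for all $j$, and $q_j(v)>0$ for all $j\in J$.*

*Proof.* Let $t=\varphi(\lambda)$ with $\lambda\in O$. The polyhedron
$$D_0=\{x\in D:\ p_j(x)=t_jq_j(x)\text{ for all }j\notin J\}$$
contains $F(\mu)$ for every $\mu\in\Gamma$. Consider the polyhedral convex cone
$$Q=\Pi(0^+D_0)-\sum_{j\in J}\mathbb R_+\,y^j(\lambda).$$
We show that $y^k(\lambda)\in Q$ for each $k\in J$.

If this fails for some $k$, there is a linear form $\ell$ with $\ell\leqslant0$ on $Q$ and $\ell(y^k(\lambda))>0$. Then $\ell\circ\Pi$ is bounded above on $D_0$, and $\ell(y^j(\lambda))\geqslant0$ for all $j\in J$. By Claim 2, $\ell(u^i(\lambda))>0$ for some $i$ in the block $B$ of $k$.

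For $s>0$, choose $x_s\in F(\lambda+se^i)\subset D_0$. If $B'\ne B$ is a block and $j\in B'$, then $y^j$ does not depend on $\lambda_i$. So (4.2) gives $\ell(\Pi_{B'}x_s)\geqslant0$. By (4.2), (4.3) and (2.1),
$$\ell(\Pi x_s)\geqslant q_i(x_s)\big[\ell(y^i(\lambda))+s\,\ell(u^i(\lambda))\big]\geqslant c\,s\,\ell(u^i(\lambda)).$$
The right-hand side tends to $+\infty$ with $s$, a contradiction.

Thus $\sum_{k\in J}y^k(\lambda)\in Q$. This yields $v\in0^+D_0$ with $\Pi v=\sum_{j\in J}a_jy^j(\lambda)$ and all $a_j\geqslant1$. Such a vector has the required properties. ∎

**Claim 4.** *For every $t\in\varphi(O)$ there is $\mu\in\operatorname{ri}\Lambda$ such that $\varphi(\mu)=t$ and $F(\mu)$ is unbounded.*

*Proof.* Let $t=\varphi(\lambda)$, and let $D_t$ be the polyhedron $\{x\in D:f(x)=t\}$. All the $q_j$ are nonnegative on $0^+D_t$. Choose $v\in0^+D_t$ for which the set $I=\{j:q_j(v)>0\}$ is as large as possible. Then $I\supset J$ by Claim 3. For $j\notin I$, the form $q_j$ vanishes on $0^+D_t$, so it is bounded on $D_t$.

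For $\varepsilon>0$, put $\lambda^\varepsilon_j=\lambda_j$ if $j\in I$, and $\lambda_j^\varepsilon=\varepsilon$ otherwise. Since $I\supset J$, we have $\varphi(\lambda^\varepsilon)=t$. Choose $x^\varepsilon\in F(\lambda^\varepsilon)\subset D_t$. By (2.1) and (2.2), the vector with coordinates $\lambda_j^\varepsilon q_j(x^\varepsilon)$ lies in the polyhedron
$$R=\Big\{b\in\mathbb R^m:\ \sum_{j=1}^mb_j(p_j-t_jq_j)\geqslant0\text{ on }K,\quad b_j\geqslant c\lambda_j\text{ for }j\in I\Big\}.$$
Its coordinates outside $I$ tend to zero with $\varepsilon$. Projections of polyhedra are closed, so there is $b\in R$ with $b_j=0$ for all $j\notin I$.

Put $\mu_j=b_j/q_j(v)$ for $j\in I$, and $\mu_j=1$ otherwise. Then $\mu\in\Gamma$, and by (2.2)
$$\omega_\mu(\cdot,v)=\sum_{j\in I}b_j(p_j-t_jq_j)\geqslant0\quad\text{on }K.$$
Take $x\in F(\mu)$. It follows that $x+sv\in F(\mu)$ for all $s\geqslant0$, so $F(\mu)$ is unbounded. For $j\in I$ we have $\varphi_j(\mu)=\lim_{s\to\infty}f_j(x+sv)=t_j$. For $j\notin I$, the function $\varphi_j$ is identically $t_j$. It remains to normalize $\mu$. ∎

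*Proof of Theorem 4.1.* The dimension of $Y=\varphi(\Gamma)$ is the maximal rank of $\varphi'$, which is positive. So (i) follows from Lemma 3.1.

For (ii), consider the set
$$\Big\{v\in0^+D:\ q_j(v)>0\text{ for }j\in J,\quad\sum_{j\in J}q_j(v)=1\Big\}.$$
Its dimension is at most $\dim0^+D-1$. Map it to $\mathbb R^m$ by taking $p_j(v)/q_j(v)$ as the $j$-th coordinate for $j\in J$, and the constant $\varphi_j$ for $j\notin J$. By Claim 3, the image of this semialgebraic map contains $\varphi(O)$, which is dense in $Y$. Hence $r\leqslant\dim0^+D-1$.

For (iii), note that the analytic map $\varphi$ is nonconstant on every ball, so $\varphi(O)$ is uncountable. For each $t\in\varphi(O)$, choose one weight as in Claim 4. An uncountable subset of $\mathbb R^m$ contains one of its accumulation points. Thus there are $\mu,\mu^k\in\operatorname{ri}\Lambda$ such that $\mu^k\to\mu$, $\varphi(\mu^k)\ne\varphi(\mu)$, and every $F(\mu^k)$ is unbounded. Choose $x^k\in F(\mu^k)$ with $\|x^k\|\geqslant k$. The set $\mathbb R^n\setminus\{x^k:k\geqslant1\}$ is open and contains $F(\mu)$, but it contains none of the sets $F(\mu^k)$. So $F$ is not usc at $\mu$.

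For the converse, take Example 4.1 with $r+1$ criteria. Add $m-r-1$ criteria with $p_i=0$, $q_i=1$, and add $d-r-1$ nonnegative variables on which no criterion depends. ∎

## 5. Image of Almost All Weights through the Basic Multifunction

By Theorem 2.1, the positive weights produce the whole frontier. We now determine what remains when null sets of weights are ignored.

**Definition 5.1.** *A point $t\in Y$ is visible if, for every open ball $W$ centered at $t$, the set $\{\lambda\in\operatorname{ri}\Lambda:f(F(\lambda))\cap W\ne\emptyset\}$ has positive $(m-1)$-dimensional measure.*

Almost every weight with $F(\lambda)\neq\emptyset$ is stable. So, by Lemma 3.1, the set of visible points is

$$Y_{\rm vis}=Y\cap\overline{\varphi(U)}.\tag{5.1}$$

A *$k$-dimensional piece* of $Y$ is a nonempty relatively open semialgebraic subset of $Y$ which is a smooth manifold of dimension $k$. The union of all pieces is dense in $Y$.

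If $D$ contains no line, let $\Theta$ be the set of data $\theta=(p_i,q_i)_{i=1}^m$ with every $q_i$ positive on $K\setminus\{0\}$. Since $K$ is then pointed, $\Theta$ is a nonempty open convex set. Its closure contains all data whose denominators are positive on $D$. We say that a property holds for *generic* $\theta$ if it holds outside a semialgebraic subset of $\Theta$ of smaller dimension.

**Theorem 5.1.** (i) *For every problem* (P) *and every open semialgebraic set $W$ meeting $Y_{\rm vis}$, the number $\dim(Y_{\rm vis}\cap W)$ is even and at most $m-1$. In particular, the visible points of an odd-dimensional piece of $Y$ form a nowhere dense subset of smaller dimension, and $\dim Y_{\rm vis}\leqslant m-2$ when $m$ is even.*

(ii) *Let $D$ contain no line. For generic $\theta\in\Theta$, every point of every even-dimensional piece of $Y$ is visible.*

For the second assertion we need a lemma. Given a face $G$, put
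$$M_\theta(G)=\{(\lambda,x)\in\Gamma\times\operatorname{ri}G:\ x\in N_G(\lambda)\}.$$

**Lemma 5.1.** *Let $D$ contain no line. For generic $\theta$ and every face $G$, the set $M_\theta(G)$ is empty or is an analytic manifold of dimension $m$ with the following properties:*

(a) *at each of its points, the rank of the map $(\lambda,x)\mapsto f(x)$ has the same parity as $\dim G$;*

(b) *if $\dim G$ is even, then the points with $\dim N_G(\lambda)=1$ are dense in it.*

*Proof.* There are finitely many faces, so we may fix $G$. Put $\gamma=\dim G$, $V=V_G$ and $V_0=V\cap\{\xi=0\}$.

If $\gamma\geqslant2m-1$, then for generic $\theta$ the $2m$ forms $p_i,q_i$ are linearly independent on $V$. As $\omega_\lambda(\cdot,x)$ is a nontrivial combination of them, $M_\theta(G)$ is empty. So assume that $\gamma\leqslant2m-2$.

Define
$$H:\Theta\times\Gamma\times\operatorname{ri}G\to V_0^*,\qquad H(\theta,\lambda,x)=\omega_\lambda(\cdot,x)|_{V_0}.$$
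Since $V=V_0\oplus\mathbb Rx$ and $\omega_\lambda(x,x)=0$, the fiber of $M=H^{-1}(0)$ over $\theta$ is $M_\theta(G)$.

When the denominators, $\lambda$ and $x$ are fixed, $H$ is linear in the numerators. It is also onto: if $p_1(x)=0$ and $p_2=\dots=p_m=0$, then $H=\lambda_1q_1(x)p_1|_{V_0}$. Hence $M$ is a vector bundle over a convex base. In particular, it is a connected analytic manifold of dimension $\dim\Theta+m$. A generic $\theta$ is a regular value of the projection $M\to\Theta$. For such $\theta$, zero is a regular value of $H(\theta,\cdot,\cdot)$, so $M_\theta(G)$ is empty or is a manifold of dimension $m$.

(a) Fix such a $\theta$ and a point $(\lambda,x)\in M_\theta(G)$. Define $T:V\to\mathbb R^m$ by $Tu=(\omega_i(u,x))_{i=1}^m$, and put
$$S=\ker T,\qquad S^\perp=\{u\in V:\ \omega_\lambda(y,u)=0\text{ for all }y\in S\}.$$
On $S$ we have $p_i=f_i(x)q_i$ for all $i$. So $x\in S\subset S^\perp$ by (2.2).

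The derivative of $H(\theta,\cdot,\cdot)$ sends $(\mu,u)\in\mathbb R^m\times V_0$ to the restriction to $V_0$ of the form

$$y\mapsto\langle\mu,Ty\rangle+\omega_\lambda(y,u).\tag{5.2}$$

All these forms vanish on $S\cap N_G(\lambda)$, which contains $x$. Since the derivative is onto, $S\cap N_G(\lambda)=\mathbb Rx$. Consequently,
$$\dim S^\perp=(\gamma+1)-\dim S+1.$$

The pair $(\mu,u)$ is tangent to $M_\theta(G)$ if and only if (5.2) vanishes on $V$. For a given $u\in V_0$, a suitable $\mu$ exists if and only if $u\in S^\perp$. The derivative of $f_i$ at $x$ in the direction $u$ is $(Tu)_i/q_i(x)^2$. So the rank in question equals
$$\dim T(S^\perp\cap V_0)=\dim T(S^\perp)=\dim S^\perp-\dim S=\gamma+2-2\dim S.$$

(b) Let $\gamma=2h$, so that $h\leqslant m-1$. Let $M'\subset M$ be defined by the condition $\dim N_G(\lambda)>1$. We first show that $M'\ne M$.

Fix $x\in\operatorname{ri}G$ and a linear form $q$ that is positive on $K\setminus\{0\}$. Choose linear forms $\sigma_1,\dots,\sigma_h,\eta_1,\dots,\eta_h$ that vanish at $x$ and are linearly independent on $V$. For small $\varepsilon>0$, put
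$$(p_i,q_i)=\begin{cases}(\sigma_i,\ q+\varepsilon\eta_i)&\text{if }i\leqslant h,\\ (0,\ q)&\text{if }h<i<m,\\ (-\sigma_1-\dots-\sigma_h,\ q)&\text{if }i=m.\end{cases}$$
These data belong to $\Theta$. For $\lambda=(1,\dots,1)$ we get
$$\omega_\lambda(y,z)=\varepsilon\sum_{i=1}^h\big(\sigma_i(y)\eta_i(z)-\sigma_i(z)\eta_i(y)\big),$$
so $N_G(\lambda)=\mathbb Rx$. This is a point of $M\setminus M'$.

The set $M'$ is defined in the connected analytic manifold $M$ by the vanishing of minors. Being a proper subset, it has dimension less than $\dim\Theta+m$. Therefore its fiber over a generic $\theta$ has dimension less than $m$, which proves (b). ∎

*Proof of Theorem 5.1.* (i) By (5.1), the set $Y_{\rm vis}\cap W$ lies between $\varphi(U)\cap W$ and the closure of this set. Its dimension is therefore the maximal rank of $\varphi'$ on the open set $\varphi^{-1}(W)$. The assertion follows from Lemma 3.1.

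(ii) Let $\theta$ be as in Lemma 5.1, and let $Y'$ be a piece of even dimension $k$. A nonempty intersection of $Y'$ with an open ball is again such a piece. So, by (5.1), it suffices to show that $Y'$ meets $\varphi(U)$.

For a face $G$, let $A_G$ be the set of $(\lambda,x)\in M_\theta(G)$ such that $x$ is a strict solution for $(\lambda,G)$ and $f(x)\in Y'$. This set is open in $M_\theta(G)$, because (2.3) is an open condition, strict solutions in $D$ are efficient, and $Y'$ is open in $Y$.

By Theorem 2.1 and Lemma 2.1(iii), the union of the images of the sets $A_G$ under $(\lambda,x)\mapsto f(x)$ is dense in $Y'$. So one of these images has dimension $k$. For the corresponding face, the maximal rank of the map on $A_G$ is $k$. By Lemma 5.1(a), $\dim G$ is even. By Lemma 5.1(b), there is $(\lambda,x)\in A_G$ with $\dim N_G(\lambda)=1$. This value is minimal, since a skew-symmetric form on the odd-dimensional space $V_G$ has a nonzero kernel. Hence $\lambda\in U$ and $\varphi(\lambda)=f(x)\in Y'$. ∎

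*Example 5.1.* Let $D$ be the standard simplex in $\mathbb R^m$, and let the data be close to $p_i(x)=x_i$, $q_i(x)=1$. At every $x\in D$, the forms $\omega_i(\cdot,x)$, restricted to the tangent space of $D$, are close to the $m$ coordinate forms. So they span the dual of that space and satisfy a linear relation with positive coefficients. It follows that every point of $D$ is efficient and that $f$ is an immersion. As the level sets of $f$ are convex, $f$ is also injective. Hence $f(\operatorname{ri}D)$ is a dense piece of $Y$ of dimension $m-1$.

For the unperturbed linear problem, only the $m$ vertices of the frontier are visible. If $m$ is odd, a generic small perturbation makes the whole frontier visible. If $m$ is even, the visible set is nowhere dense for every small perturbation.

## 6. Concluding Remarks

The example of [7] showed that the basic multifunction can be discontinuous. By Corollary 4.1, at least one of the two semicontinuity properties fails at some positive weight whenever the frontier has more than one point. For such frontiers, continuous selections on $\operatorname{ri}\Lambda$ first become possible with three criteria and a three-dimensional recession cone. These results concern continuity only, and they give no new estimate for the number of components of the solution sets.

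Theorem 5.1 has a consequence for computation. With an even number of criteria, solving the variational inequality at countably many weights drawn from a density almost surely leaves a dense open part of each $(m-1)$-dimensional piece of the frontier unapproached. A method that is to reach this part through the values of $F$ has to locate the unstable weights.

Our proof of the lower bound lets one weight tend to infinity, and so it uses the nonemptiness of $F(\lambda)$ for all $\lambda\in\Gamma$. This leaves the following question.

**Question.** Suppose that $F$ is lsc on $\operatorname{ri}\Lambda$ but has some empty values there, and that $\dim Y>0$. Must the inequality $\dim0^+D\geqslant\dim Y+1$ still hold?
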